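# SHARP LOWER BOUNDS ON THE FLUCTUATIONS OF THE LOG DETERMINANT AND RELATED SPECTRAL STATISTICS OF SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_n=(1/N)\sum_{j\le N}Y_jY_j^*$, where the $Y_j$ are i.i.d. vectors in $\mathbb R^n$ with arbitrarily dependent coordinates, and let $n/N\to c>0$. For $c<1$ it is shown that
$$\liminf \operatorname{Var}\ln\det B_n\ge -2\ln(1-c)-2c$$
whatever the law of $Y_1$, and that the constant is best possible. The same bound holds for the variance of any weak limit of the centered log determinant, provided the condition number of $B_n$ is at most $\exp(n^{1/11})$ with probability tending to one. In this form it is attained by independent random signs. A corresponding bound is proved for $\operatorname{tr}f(B_n)$ when $f$ is continuous on $[0,\infty)$ with operator monotone derivative. It requires only that the matrices $\mathsf EY_1Y_1^*$ be bounded in norm with a limiting spectral distribution, and that the spectral distribution of $B_n$ have its usual limit. An example shows that the restriction on $f$ cannot be dropped. For complex vectors the bounds are halved.

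## 1. Introduction

The precision of a procedure based on the eigenvalues of a large sample covariance matrix depends on the population being sampled. In some applications, such as the choice of signature sequences or of a random projection, that population can be designed. One may then ask how small the fluctuations of a spectral statistic can be made.

Let $Y_1,\dots,Y_N$ be i.i.d. vectors in $\mathbb R^n$ or $\mathbb C^n$, with a law depending on $n$, and put
$$B_n=\frac1N\sum_{j=1}^NY_jY_j^*,\qquad c_n=\frac nN\to c\in(0,\infty).$$
Here $n$ may run through any infinite set of integers. Set $\kappa=2$ in the real case and $\kappa=1$ in the complex case.

Take as an example $\ln\det B_n$ with $c<1$. For real standard Gaussian coordinates, Bai and Silverstein (2004) show that it is asymptotically normal after centering, with variance $-2\ln(1-c)$. For independent signs the limiting variance drops to $-2\ln(1-c)-2c$ [Pan and Zhou (2008)]. Dependent coordinates offer many more possibilities. The vectors could be drawn from a code or a spherical design, chosen to keep both their lengths and their mutual angles nearly constant. Existing limit theorems do not say whether this can reduce the variance further, or even to zero. We show that it cannot.

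To treat other statistics, write $F^A$ for the empirical distribution of the eigenvalues of $A$. Suppose $Y_1=T_n^{1/2}Z$, where $Z$ has i.i.d. standardized entries and $F^{T_n}\to H$. Then $F^{B_n}$ has a nonrandom limit $F^{c,H}$ [Silverstein (1995)]. Let $\underline m$ be the Stieltjes transform of $\underline F=(1-c)\delta_0+cF^{c,H}$, and for $u\ge0$ let
$$b_u=\int\frac{d\underline F(x)}{1+ux},$$
so that $ub_u=\underline m(-1/u)$ for $u>0$. On the negative axis the Marčenko–Pastur equation reads
$$\frac1{b_u}=1+ug_u,\qquad g_u=c\int\frac{\tau\,dH(\tau)}{1+ub_u\tau}.\tag{1.1}$$
Define
$$\alpha(u,v)=c\int\frac{b_ub_v\tau^2\,dH(\tau)}{(1+ub_u\tau)(1+vb_v\tau)},\qquad \Lambda(a)=-\ln(1-a)-a.\tag{1.2}$$
By (1.1), $uv\,\alpha(u,v)\le1-b_u<1$. For a positive measure $\nu$ on $[0,\infty)$ put
$$\sigma^2=\kappa\iint\frac{\Lambda(uv\,\alpha(u,v))}{u^2v^2}\,d\nu(u)\,d\nu(v),\tag{1.3}$$
the integrand being $\alpha(u,v)^2/2$ when $uv=0$.

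A variable which is not square integrable is assigned infinite variance. By *unimodular entries* we mean i.i.d. entries uniform on $\{-1,1\}$ in the real case, and on the unit circle in the complex case. Part (i) of our first theorem assumes nothing about the moments of $Y_1$ or the dependence among its coordinates.

**THEOREM 1.1.** *Let $t_n\ge0$ be nonrandom and $L_n=\ln\det(B_n+t_nI)$. Put $d_n=N^{-1}\mathsf E\operatorname{tr}B_n(B_n+t_nI)^{-1}$, with $d_n=c_n$ when $t_n=0$, and assume $d_n\to d<1$. Then:*

(i) $\liminf\operatorname{Var}L_n\ge\kappa\Lambda(d^2/c)$.

(ii) *Suppose the condition number of $B_n+t_nI$ is at most $\exp(n^{1/11})$ with probability tending to one. If $L_n-a_n\xrightarrow{D}X$ for some constants $a_n$, then $\operatorname{Var}X\ge\kappa\Lambda(d^2/c)$.*

(iii) *Let $t_n=t$ be fixed, with $c<1$ if $t=0$. Then equality holds in* (ii) *when $Y_1$ has unimodular entries, and there are populations for which equality holds in* (i).

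For $t_n=0$ the bound is $\kappa(-\ln(1-c)-c)$.

**THEOREM 1.2.** *Assume:*

(a) *$T_n=\mathsf EY_1Y_1^*$ is bounded in spectral norm, and $F^{T_n}\to H$ weakly;*

(b) *$F^{B_n}\to F^{c,H}$ weakly, in probability.*

*Let $f$ be continuous on $[0,\infty)$, with*
$$f''(x)=\int_{[0,\infty)}\frac{d\nu(u)}{(1+ux)^2},\qquad x>0,\tag{1.4}$$
*for a positive measure $\nu$, and let $\sigma^2$ be given by* (1.3). *Then:*

(i) $\liminf\operatorname{Var}\operatorname{tr}f(B_n)\ge\sigma^2$.

(ii) *If $\operatorname{tr}f(B_n)-a_n\xrightarrow{D}X$ for some constants $a_n$, then $\operatorname{Var}X\ge\sigma^2$.*

(iii) *Suppose $\nu$ has bounded support, or that $c<1$ and $\liminf\lambda_{\min}(T_n)>0$. If $T_n$ is diagonal and $Y_1=T_n^{1/2}Z$, where $Z$ has unimodular entries, then the limit in* (ii) *exists for suitable $a_n$ and has variance $\sigma^2$.*

By Löwner's theorem, (1.4) says that $f'$ is operator monotone on $(0,\infty)$. Up to sign, the class contains $\ln(1+ux)$, $x\ln x$, $(x-1)^2$ and $x^p$ for $0<p\le2$. We have $\sigma^2>0$ unless $f$ is affine or $H=\delta_0$. So for these statistics no population satisfying (a) and (b) improves on the rate $1/n$ of Bai and Silverstein. Their variance is obtained from the kernel $-\ln(1-a)=a+a^2/2+\cdots$. The first term of this series can be removed by a choice of population, and the remainder cannot be reduced.

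Some condition on $f$ is necessary.

**THEOREM 1.3.** *Let $n=N$ run through the powers of $2$, and let $f(x)=(x-1)^2-(x-1)^4/100$, which is strictly convex on $[0,4]$. There is a real population with four-wise independent $\pm1$ coordinates, satisfying* (a) *and* (b) *with $T_n=I$, for which $\lim\operatorname{Var}\operatorname{tr}f(B_n)$ is strictly less than the variance of the limit law for independent signs.*

The theorem of Bai and Silverstein has been extended to general fourth moments by Pan and Zhou (2008) and Najim and Yao (2016). Extensions to various kinds of dependent coordinates include Hu, Li, Liu and Zhou (2019) and Yin and Zhou (2026). Each of these evaluates the variance inside a specified model. The closest lower bound known to us is that of Chatterjee (2019). For i.i.d. entries with a smooth density, he shows that the log determinant has fluctuations of order at least $\sqrt{n/N}$, with an unspecified constant. His argument perturbs the data by a dilation, which is not available when $|Y_1|$ is constant. We know of no earlier bound that is uniform over populations.

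Our proof uses the terms of order two and higher in the decomposition of Hoeffding (1948). Its main ingredient is an inequality in the spirit of Welch (1974), who showed that many vectors in $n$ dimensions cannot all have small inner products. This inequality takes the place of the fourth moment identity (1.15) of Bai and Silverstein. The class (1.4) also arises in the work of Friedland and Gaubert (2013) on submodular spectral functions.

We now state the lemma on which Theorems 1.1 and 1.2 rest. Let $r_j=N^{-1/2}Y_j$, let $\mu$ be the law of $r_1$, and let $r$ be a further independent vector with this law. Write
$$S_k=\sum_{j\le k}r_jr_j^*,\qquad S=S_{N-2},\qquad G_u=(I+uS)^{-1},\qquad\beta_u(x)=\frac1{1+ux^*G_ux}.$$
The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants $C$ do not depend on $n$.

Given a nonrandom Borel set $\Omega=\Omega_n$ of vectors, we identify a kernel on $\Omega\times\Omega$ with its integral operator on $L^2(\Omega,\mu)$. Call a kernel *positive* if it has the form $\langle\phi(x),\phi(y)\rangle$ for a measurable map $\phi$ into a separable Hilbert space. Sums, products and mixtures of positive kernels are positive. It follows that
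$$|x^*My|^2\succeq|x^*M'y|^2\succeq0\qquad\text{whenever }M\succeq M'\succeq0.\tag{1.5}$$
For a positive kernel $K$ and functions $g_1,g_2$, factoring into two Hilbert–Schmidt operators gives
$$\|g_1(x)K(x,y)g_2(y)\|_1^2\le\prod_{i=1}^2\int_\Omega|g_i(x)|^2K(x,x)\,d\mu(x).\tag{1.6}$$

Positive kernels enter through the following identity. If $M$ is positive definite and $q(x)=x^*M^{-1}x$, then
$$\begin{gathered}\ln\frac{\det(M+xx^*+yy^*)}{\det M}=\ln(1+q(x))+\ln(1+q(y))+\ln(1-P(x,y)),\\ P(x,y)=\frac{|x^*M^{-1}y|^2}{(1+q(x))(1+q(y))}.\end{gathered}\tag{1.7}$$
The kernel $P$ is positive, and so $-\ln(1-P)=\sum_{j\ge1}P(x,y)^j/j\succeq P$.

**LEMMA 1.1.** *Let $\nu$ be a finite measure on $[0,\infty)$. Let $b_u\in(0,1]$ and $\alpha(u,v)\ge0$ be any continuous functions on its support with $uv\,\alpha(u,v)<1$, and define $\sigma^2$ by* (1.3). *Put $T=N\int_\Omega xx^*d\mu(x)$. Assume:*

1. *$\mu(\Omega)\to1$, while $\sup_{x\in\Omega}|x|$ and $\|T\|$ are bounded in $n$.*
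2. *For $u,v$ in the support of $\nu$, $(b_u-\beta_u(r))_+\to0$ in probability, and*
$$\liminf\ b_ub_vN^{-1}\operatorname{tr}(\mathsf EG_u)T(\mathsf EG_v)T\ge\alpha(u,v).$$
3. *$\Psi_n$ is a real symmetric function of $r_1,\dots,r_N$, and for $x,y\in\Omega$,*
$$\Psi_n(r_1,\dots,r_{N-2},x,y)=\psi(x)+\psi(y)+K(x,y).$$
*Here $\psi$ and $K$ depend on $r_1,\dots,r_{N-2}$ and are real and bounded for almost every realization. The kernel $K$ is positive, and for a self-adjoint $\Delta$ with $\mathsf E\|\Delta\|_1\to0$,*
$$K\succeq K^0-\Delta,\qquad K^0(x,y)=\int b_u^2|x^*G_uy|^2d\nu(u).$$

*Then $\liminf\operatorname{Var}\Psi_n\ge\sigma^2$. Assume in addition:*

4. *Either $K(x,x)\le C$ on $\Omega$, or $K=-\ln(1-P)$ for a real positive kernel $P$ and the variables $K(r,r)I_\Omega(r)$ are uniformly integrable.*

*Then any weak limit of $\Psi_n-a_n$, with $a_n$ nonrandom, has variance at least $\sigma^2$.*

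Sections 2 and 3 prove the two assertions of the lemma. Its conditions are verified for Theorem 1.1 in Section 4 and for Theorem 1.2 in Section 5. In both cases the concentration of quadratic forms has to be derived, since it is not assumed. Section 6 treats the cases of equality and Theorem 1.3.

## 2. Lower bound on the variance

Conditions 1 and 2 are in force in this section. Let $\Pi$ be the orthogonal projection of $L^2(\Omega,\mu)$ onto the complement of the constants. We start with the Welch-type inequality. Its tolerance of errors in trace norm is essential: errors of size $o(1)$ will be harmless, although the Hilbert–Schmidt norm being estimated may be of order $1/N$.

**LEMMA 2.1.** *Let $\lambda$ be a measure of total mass at most $C$ on the matrices $0\preceq R\preceq I$, real if $\kappa=2$. Let $Q(x,y)=\int|x^*Ry|^2d\lambda(R)$. If $A$ and $\Delta$ are self-adjoint and $A\succeq\Pi Q\Pi-\Delta$, then*
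$$\|A\|_2^2\ge\frac\kappa{N^4}\iint(\operatorname{tr}RTR'T)^2d\lambda(R)\,d\lambda(R')-\frac C{N^2}\big(\|\Delta\|_1+N^{-1/2}\big).$$

PROOF. Denote the first term on the right by $\Gamma$. Let $\mathcal S$ be the real Euclidean space of Hermitian matrices (real symmetric matrices if $\kappa=2$), with inner product $\operatorname{tr}MM'$. Define $U:L^2(\Omega,\mu)\to\mathcal S$ and nonnegative operators $\mathcal R,\mathcal T$ on $\mathcal S$ by
$$U\phi=\int_\Omega\phi(x)xx^*d\mu,\qquad\mathcal RM=\int RMR\,d\lambda(R),\qquad\mathcal TM=\kappa N^{-2}TMT.$$
Then $Q=U^*\mathcal RU$. Take the polar decomposition $\mathcal R^{1/2}U=JQ^{1/2}$, with $\|J\|\le1$, and set
$$W=J^*\mathcal R^{1/2}\mathcal T\mathcal R^{1/2}J.$$
This operator is nonnegative, has finite rank and satisfies $\|W\|\le CN^{-2}$.

Since $JQJ^*=\mathcal R^{1/2}UU^*\mathcal R^{1/2}$,
$$\operatorname{tr}WQ=\operatorname{tr}\mathcal R\mathcal T\mathcal RUU^*=\frac\kappa{N^2}\iint\!\!\int_\Omega|x^*RTR'x|^2d\mu(x)\,d\lambda(R)\,d\lambda(R')\ge\Gamma.$$
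The last step uses the Cauchy–Schwarz inequality and $\int_\Omega x^*Mx\,d\mu=N^{-1}\operatorname{tr}MT$.

Next let $V=RTR'T$, whose trace is real. The map $M\mapsto VMV^*$ on $\mathcal S$ has trace $(\operatorname{tr}V)^2$ if $\kappa=1$, and $\frac12[(\operatorname{tr}V)^2+\operatorname{tr}V^2]$ if $\kappa=2$. As $|\operatorname{tr}V^2|\le CN$,
$$\operatorname{tr}W^2\le\operatorname{tr}\mathcal R\mathcal T\mathcal R\mathcal T\le\Gamma+CN^{-3}.$$

Finally, let $\phi_0$ be the constant function of norm one. We have $\|Q\|\le C$ and
$$\langle\phi_0,Q\phi_0\rangle=\mu(\Omega)^{-1}N^{-2}\int\operatorname{tr}RTRT\,d\lambda\le C/N.$$
Therefore $\|Q-\Pi Q\Pi\|_1\le2\|Q\phi_0\|\le CN^{-1/2}$, and
$$\operatorname{tr}WA\ge\Gamma-CN^{-2}(\|\Delta\|_1+N^{-1/2}).$$
The lemma follows from $\|A\|_2^2\ge2\operatorname{tr}WA-\operatorname{tr}W^2$. $\square$

Write $\mathsf E_k$ for expectation given $r_1,\dots,r_k$, and for $0\le k\le N-2$ put
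$$\theta_k(u,v)=b_ub_vN^{-1}\mathsf E\operatorname{tr}(\mathsf E_kG_u)T(\mathsf E_kG_v)T\ge0.$$
For independent coordinates, such traces are evaluated in Section 2 of Bai and Silverstein (2004). Their value persists here as a lower bound.

**LEMMA 2.2.** *For $0\le s<1$ and $u,v$ in the support of $\nu$,*
$$\liminf\theta_{\lfloor sN\rfloor}(u,v)\ge\frac{\alpha(u,v)}{1-s\,uv\,\alpha(u,v)}.$$

PROOF. Let $G_{uk}$ be $G_u$ with $r_k$ omitted, and let $\beta_{uk}=(1+ur_k^*G_{uk}r_k)^{-1}$. Then
$$D_u\equiv G_{uk}-G_u=u\beta_{uk}G_{uk}r_kr_k^*G_{uk}$$
has rank at most one, and $0\preceq D_u\preceq I$. In particular $\mathsf E\,r^*D_ur\,I_\Omega(r)\le C/N$. Hence $(b_u-\beta_{uk})_+\to0$ in probability. This is uniform in $k$, because the law of $\beta_{uk}$ does not depend on $k$.

Since $(\mathsf E_k-\mathsf E_{k-1})G_{uk}=0$, orthogonality of martingale differences gives
$$\frac{N(\theta_k-\theta_{k-1})}{b_ub_v}=\mathsf E\operatorname{tr}(\mathsf E_kD_u)T(\mathsf E_kD_v)T-\mathsf E\operatorname{tr}(\mathsf E_{k-1}D_u)T(\mathsf E_{k-1}D_v)T.\tag{2.1}$$
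We have $0\preceq\mathsf E_{k-1}[D_uI_\Omega(r_k)]\preceq uN^{-1}\|T\|I$. Thus
$$\|\mathsf E_{k-1}D_u\|_2\le CN^{-1/2}+\mu(\Omega^c),$$
and the last term of (2.1) is $o(1)$.

Let a prime indicate that $r_{k+1},\dots,r_{N-2}$ have been replaced by independent copies. The first term on the right of (2.1) equals
$$uv\,\mathsf E\,\beta_{uk}\beta_{vk}'\,|r_k^*G_{uk}TG_{vk}'r_k|^2.$$
Restrict this expectation to $r_k\in\Omega$, where the quadratic form is bounded. By the Cauchy–Schwarz inequality it is at least
$$uv\,b_ub_v\big(N^{-1}\mathsf E\operatorname{tr}G_{uk}TG_{vk}'T\big)^2-o(1).$$
The expression in parentheses is $\theta_{k-1}/(b_ub_v)+O(1/N)$. So, uniformly in $k$,
$$\theta_k-\theta_{k-1}\ge N^{-1}\big(uv\,\theta_{k-1}^2-o(1)\big).$$
By Fatou's lemma, $\theta(s)=\liminf\theta_{\lfloor sN\rfloor}$ satisfies $\theta(s)\ge\alpha+uv\int_0^s\theta^2$. It therefore dominates every Picard iterate of the corresponding integral equation, started at the constant $\alpha$. These iterates increase to $\alpha/(1-s\,uv\,\alpha)$. $\square$

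**LEMMA 2.3.** *Let $\Phi_n$ be a real symmetric function of $r_1,\dots,r_N$. Suppose the kernel $\Phi(x,y)=\Phi_n(r_1,\dots,r_{N-2},x,y)$ satisfies $\Pi\Phi\Pi\succeq\Pi K^0\Pi-\Delta$. Then*
$$\liminf\operatorname{Var}\Phi_n\ge\sigma^2-C\limsup\mathsf E\|\Delta\|_1,$$
*where $C$ does not depend on the choice of $\Phi_n$.*

PROOF. We may assume $\Phi_n$ is square integrable. For $i<j$, take $\mathsf E(\Phi_n\mid r_1,\dots,r_i,r_j)$ and center it in each of $r_i$ and $r_j$. The result is the sum of those Hoeffding components of $\Phi_n$ whose two largest indices are $i$ and $j$. These variables are therefore orthogonal.

Functions in the range of $\Pi$, extended by zero, have $\mu$-mean zero. By symmetry, the second moment of the $(i,j)$ variable is thus at least $\mathsf E\|\Pi(\mathsf E_{i-1}\Phi)\Pi\|_2^2$. Hence
$$\operatorname{Var}\Phi_n\ge\sum_{k=0}^{N-2}(N-1-k)\,\mathsf E\|\Pi(\mathsf E_k\Phi)\Pi\|_2^2.$$

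Fix $r_1,\dots,r_k$. Apply Lemma 2.1 with $\lambda$ the image, under $b_uG_u$, of the product of $\nu$ and the law of the remaining vectors. Then $Q=\mathsf E_kK^0$. Taking expectations and using Jensen's inequality, we get
$$N^2\,\mathsf E\|\Pi(\mathsf E_k\Phi)\Pi\|_2^2\ge\kappa\iint\theta_k(u,v)^2d\nu(u)\,d\nu(v)-C(\mathsf E\|\Delta\|_1+N^{-1/2}).$$
The conclusion follows from Fatou's lemma, Lemma 2.2 and
$$\int_0^1\frac{(1-s)a^2}{(1-sa)^2}\,ds=\Lambda(a).\qquad\square$$

Under condition 3, the kernel of $\Psi_n$ compressed by $\Pi$ is $\Pi K\Pi$. The first assertion of Lemma 1.1 follows.

## 3. Passage to weak limits

A large variance may be caused by events of vanishing probability, so the second assertion needs its own argument. We may assume that $a_n=0$ and $\Psi_n\xrightarrow{D}X$, with $\mathsf EX=0$ and $\mathsf EX^2<\infty$. For $0<\xi<1$ let $\Phi_n=\xi^{-1}\sin(\xi\Psi_n)$. Then $\lim\operatorname{Var}\Phi_n\le\mathsf EX^2$. By Lemma 2.3 it is enough to show
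$$\lim_{\xi\to0}\limsup_n\mathsf E\|\Pi(\Phi-K)\Pi\|_1=0.\tag{3.1}$$
All products and functions of kernels in this section are pointwise.

Write $e^{i\xi K}=1+i\xi K+\xi Z$. We claim that
$$\sup_n\mathsf E\|Z\|_1\to0\qquad\text{as }\xi\to0.\tag{3.2}$$
If $K(x,x)\le C$, the exponential series and (1.6) give $\|Z\|_1\le\xi e^C$. If $K=-\ln(1-P)$, the binomial series gives
$$Z=i\sum_{j\ge1}(\pi_j-1)\frac{P^j}j,\qquad\pi_j=\prod_{l<j}\Big(1+\frac{i\xi}l\Big).$$
Here $|\pi_j|\le2$, and $\pi_j\to1$ as $\xi\to0$. By (1.6),
$$\|Z\|_1\le\int_\Omega\sum_j|\pi_j-1|\frac{P(x,x)^j}j\,d\mu.$$
The integrand is at most $3K(x,x)$, and it tends to zero uniformly where $K(x,x)$ is below any fixed level. Uniform integrability now gives (3.2).

Put $\chi(x)=e^{i\xi\psi(x)}$, $\Theta(x,y)=\chi(x)\chi(y)$ and $\rho=\|\Theta-1\|_2$. On $\Omega\times\Omega$,
$$|\Theta-1|\le|e^{i\xi\Psi_n}-1|+\min(2,\xi|K|),\qquad 2|K(x,y)|\le K(x,x)+K(y,y).$$
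Weak convergence of $\Psi_n$ and uniform integrability therefore yield
$$\limsup_n\mathsf E\rho^2=o(\xi).\tag{3.3}$$

For large $n$ we have $\mu(\Omega)\ge1/2$, so there is a point $y$ with $\|\chi-\zeta\|_{L^2}\le\sqrt2\rho$, where $\zeta=\overline{\chi(y)}$. Comparing $\Theta$ with $\zeta^2$ gives $|\zeta^2-1|\le C\rho$. Thus $\zeta$ is within $C\rho$ of $1$ or $-1$. Changing the sign of $\chi$ does not change $\Theta$, so we may assume $\|\chi-1\|_{L^2}\le C\rho$.

Now
$$\Phi-K=\xi^{-1}\Im\Theta+\Re[(\Theta-1)K]+\Im(\Theta Z),$$
and taking real or imaginary parts of a kernel does not increase its trace norm. For the first term,
$$\|\Pi\Theta\Pi\|_1=\|\Pi\chi\|_{L^2}^2\le C\rho^2,$$
so (3.3) applies. For the second, (1.6) gives
$$\big(\mathsf E\|(\Theta-1)K\|_1\big)^2\le C\,\mathsf E\,|\chi(r)-1|^2K(r,r)I_\Omega(r).$$
This vanishes in the iterated limit, by (3.3) and uniform integrability. For the third, $\|\Theta Z\|_1=\|Z\|_1$, and (3.2) applies. This proves (3.1) and completes the proof of Lemma 1.1. $\square$

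## 4. The log determinant for an arbitrary population

We prove parts (i) and (ii) of Theorem 1.1, writing $t=t_n$. We may assume $d>0$.

For (i), pass to a subsequence on which $\operatorname{Var}L_n$ is bounded and tends to its lower limit. If $t=0$, then $B_n$ is almost surely invertible, so $\mu$ charges no proper subspace. Then $S_k$ is almost surely invertible for every $k\ge n$. If $t_n=0$ infinitely often, then $c=d<1$. So all inverses below exist for large $n$.

For (ii), rescale the vectors and $t$ so that $a_n=0$, and let $\ell=n^{1/11}$. With probability tending to one, the geometric mean of the eigenvalues of $B_n+tI$ lies in $[1/2,2]$, and so all of them lie in $[e^{-\ell}/2,2e^\ell]$. Adding $e^{-2\ell}$ to $t$ therefore changes $L_n$ by $o_p(1)$ and $d_n$ by $o(1)$. Thus we may assume in (ii) that
$$t\ge e^{-2\ell},\qquad\mu\{|x|^2\le2e^\ell\}\to1.\tag{4.1}$$

In both cases there are constants $a_n$ and $R$ such that, for large $n$, the event $\mathcal E=\{|L_n-a_n|\le R\}$ has probability at least $1/2$. We show that this alone forces the leverages to concentrate.

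Let $q_k(x)=x^*(S_k+tI)^{-1}x$. Call $h_k(x)=q_k(x)/(1+q_k(x))$ the *leverage* of $x$ relative to $r_1,\dots,r_k$. It decreases as vectors are added, and
$$h_k(r_{k+1})=r_{k+1}^*(S_{k+1}+tI)^{-1}r_{k+1}.$$
By symmetry, $(k+1)\mathsf Eh_k(r)=\mathsf E\operatorname{tr}S_{k+1}(S_{k+1}+tI)^{-1}$. The right side is nondecreasing in $k$ and at most $k+1$. Consequently
$$\mathsf E|h_k(r)-h_{k+l}(r)|\le\frac l{k+l+1}.\tag{4.2}$$
The same holds with any nonrandom positive definite matrix in place of $tI$.

**LEMMA 4.1.** $\mathsf E|h_{N-1}(r)-d_n|=O(N^{-1/10})$.

PROOF. We use the antichain argument of Erdős (1945). Let $\eta=N^{-1/10}$, $m=\lceil N^{2/5}\rceil$ and $h=h_{N-m}$. Generate the last $m$ sample vectors by drawing $2m$ independent vectors $x_j^0,x_j^1$, $j\le m$, and selecting one from each pair by a fair coin.

Let $\mathcal G$ be the event that each of these $2m$ vectors $x$ has leverage at least $h(x)-\eta$ relative to $r_1,\dots,r_{N-m}$ together with the other $2m-1$. By (4.2),
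$$\mathsf P(\mathcal G^c)\le\frac{4m^2}{N\eta}=O(\eta).$$

Let $J=\{j:|h(x_j^0)-h(x_j^1)|>2\eta\}$. Adding a vector of leverage $p$ increases the log determinant by $-\ln(1-p)$. Hence, on $\mathcal G$ and for $j\in J$, switching to the member of the $j$th pair with the larger value of $h$ increases $L_n$ by at least $\eta$, whatever the other coins show.

Fix all the vectors and the coins outside $J$. On $\mathcal G$, the outcomes of the remaining coins which lie in $\mathcal E$ contain no chain of more than $2R/\eta+1$ elements. They are thus a union of that many antichains. By Sperner's theorem their probability is at most $C\eta^{-1}|J|^{-1/2}$. It follows that
$$\mathsf E\,m^{-1}|J|I_{\mathcal E}\le\mathsf P(\mathcal G^c)+C\eta^{-1}m^{-1/2}=O(\eta).$$
By symmetry, $\mathsf E|h(x_j^0)-h(x_j^1)|I_{\mathcal E}=O(\eta)$ for each $j$. The unselected vector is independent of the sample, so Jensen's inequality gives
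$$\mathsf E\Big|h(r_i)-\int h\,d\mu\Big|I_{\mathcal E}=O(\eta),\qquad i>N-m.$$

Put $p_i=r_i^*(B_n+tI)^{-1}r_i$. On $\mathcal G$ we have $|p_i-h(r_i)|\le\eta$ for $i>N-m$, and so $\mathsf E|p_N-p_{N-1}|I_{\mathcal E}=O(\eta)$. Since $\mathcal E$ is symmetric in the sample, the same is true of every pair of indices. With
$$\bar p=\frac1N\sum_ip_i,\qquad V=\frac1N\sum_i|p_i-\bar p|,$$
we obtain $\mathsf EVI_{\mathcal E}=O(\eta)$.

It remains to remove $\mathcal E$. Deleting $r_j$ from the sample raises each of the other $p_i$. Their total increase is at most $p_j\le1$, because the sum of all leverages does not increase. Replacing one vector therefore changes $(p_i)$ by at most $3$ in $\ell^1$ norm. By the Efron–Stein inequality, $V$ and $\bar p$ have variance $O(1/N)$. Hence
$$\tfrac12\mathsf EV\le\mathsf EVI_{\mathcal E}+(\operatorname{Var}V)^{1/2}=O(\eta).$$
Since $\mathsf E\bar p=d_n$ and $p_N=h_{N-1}(r_N)$, the lemma follows. $\square$

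Set $b=1-d$, $q_*=d/(1-d)$ and $q=q_{N-2}$. By Lemma 4.1 and (4.2), both $q(r)$ and $q_N(r)$ tend to $q_*$ in probability.

We next construct coordinates in which condition 1 holds. Take an independent sample $r_1',\dots,r_N'$ and put $\Sigma_0=tI+\sum r_j'r_j'^*$. The random variable
$$\mu\{x:x^*\Sigma_0^{-1}x>q_*+1\}+\frac1N\sum_j\mathsf P\big(q(r_j')>q_*+1\mid r_j'\big)\tag{4.3}$$
has mean $o(1)$. Fix realizations of the second sample for which $\Sigma_0$ is invertible and (4.3) is $o(1)$. Let
$$\Omega=\{x:x^*\Sigma_0^{-1}x\le q_*+1\},$$
intersected in case (ii) with $\{|x|^2\le2e^\ell\}$. With $T=N\int_\Omega xx^*d\mu$ and a fixed small $\varepsilon>0$, define
$$\Sigma=tI+\varepsilon(\Sigma_0+T),\qquad\tilde q(x)=x^*(S+\Sigma)^{-1}x,\qquad\bar q=\mathsf E\,\tilde q(r)I_\Omega(r).$$
We have $\tilde q\le q$ everywhere, and $\tilde q\le(q_*+1)/\varepsilon$ on $\Omega$. So $\bar q\le q_*+o(1)$.

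For a bound in the other direction, note that
$$\operatorname{tr}S(S+tI)^{-1}-\operatorname{tr}S(S+\Sigma)^{-1}\le\varepsilon\operatorname{tr}(\Sigma_0+T)(S+\Sigma)^{-1}.$$
Moreover,
$$\varepsilon\operatorname{tr}\Sigma_0(S+\Sigma)^{-1}\le\varepsilon n+\sum_j\min(1,\varepsilon q(r_j')),\qquad\mathsf E\operatorname{tr}T(S+\Sigma)^{-1}=N\bar q.$$
Take expectations, divide by $N$, and use (4.2) and the bound on (4.3). This gives
$$\mathsf E\frac{\tilde q(r)}{1+\tilde q(r)}\ge d_\varepsilon-o(1),\qquad d_\varepsilon=d-(2q_*+1+c)\varepsilon.$$
Since $\mu(\Omega)\to1$, Jensen's inequality yields
$$\liminf\bar q\ge\frac{d_\varepsilon}{1-d_\varepsilon}.\tag{4.4}$$

We apply Lemma 1.1 to the vectors $\Sigma^{-1/2}r_j$, with $\Psi_n=-L_n$, $\nu=\delta_1$ and $b_1=b$.

Condition 1 holds because $\Sigma\succeq\varepsilon\Sigma_0$ and $\Sigma\succeq\varepsilon T$.

In the new coordinates, $\beta_1=1/(1+\tilde q)\ge1/(1+q)$, and the latter tends to $b$ in probability. Also $N^{-1}\operatorname{tr}(\mathsf EG_1)T=\bar q$, so by the Cauchy–Schwarz inequality
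$$N^{-1}\operatorname{tr}[(\mathsf EG_1)T]^2\ge\bar q^2/c_n.$$
By (4.4), condition 2 holds with
$$\alpha(1,1)=\frac{b^2d_\varepsilon^2}{c(1-d_\varepsilon)^2}.$$

For condition 3, use (1.7) with $M=S+tI$. By (1.5), in the original coordinates,
$$K=-\ln(1-P)\succeq\frac{|x^*(S+\Sigma)^{-1}y|^2}{(1+q(x))(1+q(y))}.$$
The numerator is a positive kernel with bounded diagonal on $\Omega$. By (1.6), replacing the two factors $1/(1+q)$ by $b$ causes an error whose expected trace norm is $o(1)$. The resulting kernel is $K^0$.

In case (ii), (4.1) gives $K(x,x)\le\ln(1+q(x))\le4\ell$ on $\Omega$ for large $n$. Also $K(r,r)=-\ln(1-h_{N-2}(r)^2)$ is bounded by a constant unless $h_{N-2}(r)>(1+d)/2$. That event has probability $O(N^{-1/10})$. Since $\ell N^{-1/10}\to0$, condition 4 holds.

Lemma 1.1 gives the lower bound $\kappa\Lambda(\alpha(1,1))$ in both cases. As $\varepsilon\to0$ we have $\alpha(1,1)\to d^2/c$, which proves (i) and (ii). $\square$

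## 5. Test functions with operator monotone derivative

We turn to parts (i) and (ii) of Theorem 1.2. Here the concentration comes from assumption (b). For $T_n=I$, a related argument based on equality in Jensen's inequality appears in Yaskov (2016).

**LEMMA 5.1.** *Under* (a) *and* (b), *for each $u\ge0$,*
$$\mathsf E|r^*G_ur-g_u|\to0,\qquad N^{-1}\|\mathsf EG_u-(I+ub_uT_n)^{-1}\|_1\to0.$$

PROOF. Let $u>0$ and $b=b_u$. We use the known identity
$$c\int\ln(1+ux)\,dF^{c,H}(x)=c\int\ln(1+ub\tau)\,dH(\tau)+b-1-\ln b.\tag{5.1}$$
To check it, note that both sides vanish at $u=0$. By (1.1) the right side is stationary in $b$, and both sides have derivative $(1-b_u)/u$.

Define
$$A_k=I+uS_k+ub(1-k/N)T_n,\qquad R_k=(A_k-ur_kr_k^*)^{-1},\qquad w_k=ur_k^*R_kr_k.$$
Then $R_k$ is independent of $r_k$, and $A_{k-1}=R_k^{-1}+ubT_n/N$. Hence
$$\mathsf E(\ln\det A_k-\ln\det A_{k-1})=\mathsf E[\ln(1+w_k)-bw_k]+O(1/N).$$
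Sum over $k$. The measures $\mathsf EF^{B_n}$ converge weakly to $F^{c,H}$ and have bounded first moments, so (5.1) gives
$$\frac1N\sum_{k=1}^N\mathsf E[\ln(1+w_k)-bw_k]\to b-1-\ln b.$$
The limit is the maximum of the strictly concave function $\ln(1+w)-bw$, attained at $w=1/b-1=ug_u$. This function decreases linearly at infinity. It follows that $N^{-1}\sum_k\mathsf E|w_k-ug_u|\to0$.

Choose $k=k_n<N$ with $k/N\to1$ and $\mathsf E|w_k-ug_u|\to0$. Both $R_k$ and $G_u$ lie below $(I+uS_{k-1})^{-1}$, and each differs from it by a matrix of trace $O(N-k)$. Thus $\mathsf E|r^*(R_k-G_u)r|\to0$, which proves the first assertion for $u>0$. The case $u=0$ follows, since $g_u$ is continuous and
$$\mathsf E\big||r|^2-r^*G_ur\big|\le u\,\mathsf Er^*Sr\le Cu.$$
In particular, $|r|^2$ is uniformly integrable.

For the second assertion let $Q_u=(I+ubT_n)^{-1}$, so that $G_u-Q_u=uQ_u(bT_n-S)G_u$. For nonrandom $M$ with $\|M\|\le1$, in the notation of Lemma 2.2,
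$$\mathsf E\operatorname{tr}M(G_u-Q_u)=ub\,\mathsf E\operatorname{tr}MQ_uT_nG_u-u(N-2)\,\mathsf E\,\beta_{u1}r_1^*G_{u1}MQ_ur_1.$$
By the first assertion, (1.1) and $\|G_{u1}-G_u\|_1\le1$, we have $\beta_{u1}\to b$ in probability. Uniform integrability lets us replace $\beta_{u1}$ by $b$ at a cost $o(N)$. The two terms then cancel up to $O(1)$. These estimates are uniform in $M$. $\square$

Take $\Omega=\{|x|^2\le g_0+1\}$. By the case $u=0$ of the lemma, $\mu(\Omega)\to1$ and $\operatorname{tr}(T_n-T)=o(N)$, while $0\preceq T\preceq T_n$. The lemma thus gives conditions 1 and 2, with $b_u$ and $\alpha$ as in (1.1) and (1.2).

Let $f_u\ge0$ be defined by $f_u''(x)=(1+ux)^{-2}$ and $f_u(1)=f_u'(1)=0$. Up to an affine function, $f=\int f_u\,d\nu$ on $[0,\infty)$. Also up to affine functions, $f_u=-u^{-2}\ln(1+ux)$ and $f_0=x^2/2$. By (1.7), $\Psi_n=\operatorname{tr}f(B_n)$ has the form in condition 3, with
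$$K=\int K_u\,d\nu(u),\qquad K_u(x,y)=-\frac1{u^2}\ln\big(1-u^2\beta_u(x)\beta_u(y)|x^*G_uy|^2\big),$$
and $K_0(x,y)=|x^*y|^2$. Each $K_u$ is a positive kernel.

On $\Omega$,
$$K_u(x,x)\le u^{-2}\ln(1+u^2|x|^4)\le Cf_u(0),$$
because $f_u(0)=u^{-2}[\ln(1+u)-u/(1+u)]$. Continuity of $f$ at zero gives $\int f_u(0)\,d\nu<\infty$. So $K(x,x)\le C$, which is condition 4.

Finally, fix $u_0<\infty$. The restriction of $\nu$ to $[0,u_0]$ is finite, and
$$K\succeq\int_{[0,u_0]}\beta_u(x)\beta_u(y)|x^*G_uy|^2d\nu(u).$$
By (1.6), Lemma 5.1 and dominated convergence, replacing $\beta_u$ by $b_u$ changes the right side by $o(1)$ in expected trace norm. Lemma 1.1 therefore applies with the restricted measure. Letting $u_0\to\infty$ proves (i) and (ii). $\square$

## 6. Cases of equality and an example

Let $Y_1=T_n^{1/2}Z$, with $T_n$ diagonal and satisfying (a). Suppose $Z$ has i.i.d. standardized entries with finite fourth moment, and $\mathsf EZ_1^2=0$ in the complex case. Let $f$ be analytic near
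$$\mathcal I=\big[\liminf\lambda_{\min}(T_n)(1-\sqrt c)_+^2,\ \limsup\|T_n\|(1+\sqrt c)^2\big].$$
Write $\underline m_i=\underline m(z_i)$ and
$$a(z_1,z_2)=c\int\frac{\tau^2\underline m_1\underline m_2\,dH(\tau)}{(1+\tau\underline m_1)(1+\tau\underline m_2)}.$$
Theorem 1.4 and Remark 1.4 of Pan and Zhou (2008) state that $\operatorname{tr}f(B_n)$, suitably centered, has a Gaussian limit with variance
$$-\frac1{4\pi^2}\oint\!\!\oint f(z_1)f(z_2)\Big[\frac{\kappa\,\underline m_1'\underline m_2'}{(\underline m_1-\underline m_2)^2}+(\mathsf E|Z_1|^4-1-\kappa)\,\partial_1\partial_2a\Big]dz_1dz_2.$$
The contours are disjoint and enclose $\mathcal I$. From Sections 2 and 4 of Bai and Silverstein (2004), $a$ is analytic with $|a|<1$ when both variables lie off $\mathcal I$, and
$$-\partial_1\partial_2\ln(1-a)=\frac{\underline m_1'\underline m_2'}{(\underline m_1-\underline m_2)^2}-\frac1{(z_1-z_2)^2}.$$
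The last term contributes nothing to the double integral. Integration by parts turns the variance into
$$\frac1{(2\pi i)^2}\oint\!\!\oint f'(z_1)f'(z_2)\big[\kappa\Lambda(a)+(\mathsf E|Z_1|^4-1)a\big]dz_1dz_2.\tag{6.1}$$

PROOF OF THEOREM 1.2(iii). For unimodular entries the second term in (6.1) vanishes. Under either hypothesis, the contours can be chosen to leave all the points $-1/u$ outside, with $f'=f'(1)+\int f_u'\,d\nu$ converging uniformly on them. Here
$$f_u'(z)=\frac{z-1}{(1+u)(1+uz)}.$$
If $\Gamma$ is analytic off $\mathcal I$ and $O(z^{-2})$ at infinity, the residue at $-1/u$ gives
$$\frac1{2\pi i}\oint f_u'(z)\Gamma(z)\,dz=u^{-2}\Gamma(-1/u),$$
with the limiting value at $u=0$. Apply this to $\Lambda(a)$ in each variable. Since $a(-1/u,-1/v)=uv\,\alpha(u,v)$, (6.1) equals $\sigma^2$. $\square$

PROOF OF THEOREM 1.1(iii). Take $T_n=I$ and $f(x)=\ln(x+t)$. By (1.1), $d=c\,\underline m(-t)/(1+\underline m(-t))$ for $t>0$. So $a(-t,-t)=d^2/c$, and this persists at $t=0$ when $c<1$. Thus (6.1) equals
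$$\kappa\Lambda(d^2/c)+(\mathsf E|Z_1|^4-1)\,d^2/c.\tag{6.2}$$
The condition number is bounded in probability [Bai and Yin (1993)]. So unimodular entries give equality in (ii).

For (i), take entries $\sqrt{1-\varepsilon^2}\,Z^0+\varepsilon Z^1$, with $Z^0$ unimodular and $Z^1$ an independent standard Gaussian. Their law satisfies a Poincaré inequality, as does any Gaussian convolution of a compactly supported law [Bardet, Gozlan, Malrieu and Zitt (2018)]. For $t>0$, apply the tensorized inequality to $L_n$ and to $(L_n-\mathsf EL_n)^2$. Since $|\nabla L_n|^2\le4N^{-1}\operatorname{tr}(B_n+tI)^{-1}$, this gives
$$\mathsf E(L_n-\mathsf EL_n)^4\le C_\varepsilon\,\mathsf E\big(N^{-1}\operatorname{tr}(B_n+tI)^{-1}\big)^2.$$
The right side is bounded in $n$. When $c<1$ it is also bounded as $t\downarrow0$, so the estimate extends to $t=0$. Indeed, $N/(B_n^{-1})_{ii}$ is the squared distance from the $i$th row of the data matrix to the span of the others. It stochastically dominates $\varepsilon^2$ times the squared norm of a standard Gaussian vector of dimension $N-n+1$.

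Hence $\operatorname{Var}L_n$ converges to (6.2). Letting $\varepsilon=\varepsilon_n\to0$ slowly enough gives equality in (i). $\square$

Our example is a dual BCH code. Matrices built from such codes obey the Marčenko–Pastur law [Xia and Xiong (2014)], and Chan and Xiong (2023) prove a CLT for codes with six-wise independent coordinates. With four-wise independence the code can be so small that two columns coincide up to sign with probability bounded away from zero. The example exploits these coincidences.

PROOF OF THEOREM 1.3. Index the coordinates by the field $\mathbb F_n$ with $n$ elements, and let $\operatorname{Tr}$ be its trace over $\mathbb F_2$. Put
$$Y_1=\big(s(-1)^{\operatorname{Tr}(aw+bw^3)}\big)_{w\in\mathbb F_n},$$
with $(a,b,s)$ uniform on $\mathbb F_n^2\times\{-1,1\}$. A product of one, two or three distinct coordinates has mean zero. So does a product of four, because distinct $w_i$ with $\sum w_i=0$ satisfy
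$$\textstyle\sum w_i^3=(w_1+w_2)(w_2+w_3)(w_3+w_1)\ne0.$$
The coordinates are therefore four-wise independent signs. In particular $\operatorname{Var}(Y_1^*MY_1)\le2n\|M\|^2$ for real symmetric $M$. This concentration of quadratic forms implies (b) [Yaskov (2016)].

We treat the code and independent signs together, setting $p=1$ for the former and $p=0$ for the latter. Let $A_{ij}=Y_i^*Y_j/n$ for $i\ne j$, and $A_{ii}=0$. With $\varepsilon=1/100$,
$$\operatorname{tr}f(B_n)=\operatorname{tr}A^2-\varepsilon\operatorname{tr}A^4.$$
Both populations are uniform on a group under coordinatewise multiplication. So for fixed $i$, the $A_{ij}$, $j\ne i$, are i.i.d. and independent of $Y_i$.

For the code, $|A_{12}|=1$ with probability $n^{-2}$ when $n>4$. Otherwise $|A_{12}|\le2n^{-1/2}$, by Weil's bound for character sums [Lidl and Niederreiter (1997), Theorem 5.38]. In both models, therefore,
$$n^2\operatorname{Cov}(A_{12}^2,A_{12}^4)\to p,\qquad n^2\operatorname{Var}A_{12}^4\to p.\tag{6.3}$$

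Put $e_{ij}=A_{ij}^2-1/n$. With all sums over distinct indices, let
$$V_1=\sum e_{ij},\qquad V_2=\sum A_{ij}A_{jk}A_{kl}A_{li},\qquad V_3=\sum A_{ij}^4,\qquad V_4=\sum e_{ij}e_{ik}.$$
Expanding the traces gives
$$\operatorname{tr}f(B_n)=\text{const}+W-\varepsilon V_3-2\varepsilon V_4,\qquad W=\Big(1-4\varepsilon\frac{n-2}n\Big)V_1-\varepsilon V_2.$$

A term of $\mathsf EV_4^2$ vanishes if some index occurs in only one factor. There remain $O(n^3)$ terms on three indices, each $O(n^{-4})$, and $O(n^4)$ four-cycles. Each four-cycle is $O(n^{-6})$, because $\mathsf E(e_{13}e_{23}\mid Y_1,Y_2)=2n^{-2}e_{12}$. Hence $\mathsf EV_4^2\to0$.

Direct computation gives
$$\mathsf E(V_2\mid Y_1,Y_2)=\text{const}+12(n-2)(n-3)n^{-2}A_{12}^2.$$
The $A_{ij}$, $i<j$, are pairwise independent, so (6.3) yields
$$\operatorname{Cov}(V_1,V_3)\to2p,\qquad\operatorname{Cov}(V_2,V_3)\to12p,\qquad\operatorname{Var}V_3\to2p.$$

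Let $v$ be the variance of the limit law for independent signs. In that model the statistic is a polynomial of degree $8$ in the signs, so by hypercontractivity its variance tends to $v$. Since $p=0$ there, $\operatorname{Var}W\to v$. But $W$ has degree at most two in each $Y_i$, so its variance is the same in both models. For the code we conclude that
$$\operatorname{Var}\operatorname{tr}f(B_n)\to v-2\varepsilon(2-20\varepsilon)+2\varepsilon^2=v-4\varepsilon+42\varepsilon^2<v.\qquad\square$$

Three questions are left open. We do not know the smallest possible variance for analytic $f$ outside the class (1.4), up to sign. We do not know whether the bound on the condition number in Theorem 1.1(ii) is needed. Finally, Theorem 1.1 does not cover $d=1$, and in particular it does not cover the determinant of a square matrix.
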